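\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,graphicx}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}{Property}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\lev}{\mathrm{level}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Level}{\textsc{Level}}
\newcommand{\WLevel}{\textsc{Weighted-Level}}
\newcommand{\Shrink}{\textsc{Shrink}}
\newcommand{\Cascade}{\textsc{Cascade}}

\title{Adversarial Sleeping Bandits with $K$ Available Actions:\\
Approximation Ratio $\poly(K)$ with Subexponential Additive Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

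\begin{document}
\maketitle

\begin{abstract}
We study adversarial sleeping bandits, in which at most $K$ of $N$ actions are available in each round and the learner competes with the best ranking of all actions. Emamjomeh-Zadeh, Wei, Luo and Kempe (2021) gave an efficient algorithm with approximation ratio $N$. They obtained ratios depending only on $K$ when every round has exactly one, or exactly two, zero-loss actions, and asked whether a ratio of $\poly(K)$ is possible in general. Treating every available set separately gives such a ratio, but with additive regret $N^{\Theta(K)}$.

We show that, for every fixed $\eps>0$, ratio $\poly(K)$ can be achieved with additive regret $N^{\order(K^{\eps}\log N)}$, and ratio $\poly(K)\cdot N^{\eps}$ with additive regret $N^{\order(K^{\eps})}$. The bounds are independent of the time horizon and hold for any number of zero-loss actions. The algorithm is deterministic, needs only bandit feedback, and performs $\order(K^{1+\eps}\log N)$ operations per round. This answers the question with an additive term that is subexponential in $K$; whether that term can be made polynomial remains open.
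\end{abstract}

\section{Introduction}

In the expert problem \citep{FS97} and the multi-armed bandit problem \citep{ACFS02}, a learner chooses among the same $N$ actions in each of $T$ rounds, and simple algorithms do almost as well as the best action in hindsight. A recommender, however, can only offer the items that are in stock, and these may be a small and constantly changing part of its catalog. The sleeping expert/bandit model \citep{FSSW97} describes such problems by letting an adversary decide which actions are available in each round. We write $K$ for an upper bound on their number.

A natural benchmark in this model is the best \emph{ranking} of the actions, which plays its highest-ranked available action in every round. \citet{KNS10} showed that regret $\poly(N)\sqrt{T}$ against this benchmark is possible in exponential time, and \citet{KS14} showed that an efficient algorithm with such a guarantee would PAC-learn DNF formulas. This led \citet{EWLK21} to study guarantees of the form
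\[
  \text{total loss of the learner}\;\le\;\alpha L^*+\beta ,
\]
where $L^*$ is the loss of the best ranking. Their \Level{} algorithm achieves $\alpha=N$ and $\beta=\order(N^2)$ for arbitrary losses. A ratio of $N$ says little when the catalog is large, so one would like $\alpha$ to depend only on the number of actions that actually compete. They achieved this when each round has exactly one or exactly two zero-loss actions, and posed the general case as their first open question.

The difficulty is to control $\alpha$ and $\beta$ together. A learner that treats each available set as a separate problem has a ratio independent of $N$, but it must pay for each of the roughly $N^K$ sets. To do better, it has to transfer what it learns between sets, although the benchmark ranking itself makes mistakes.

\begin{table}[t]
\centering
\caption{Guarantees of the form $\alpha L^*+\beta$. Here $Z$ is the number of zero-loss actions per round and $\eps>0$ is any constant. \textsc{HATT}, \textsc{HOPP} and \Level{} are due to \citet{EWLK21}. Every algorithm listed takes polynomial time per round.}
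\label{tab:results}
\medskip
\renewcommand{\arraystretch}{1.3}
\resizebox{\textwidth}{!}{%
\begin{tabular}{|c|c|c|c|c|}
\hline
Algorithm & Ratio $\alpha$ & Additive regret $\beta$ & Feedback & Constraint\\
\hline
\textsc{HATT} & $\order(\log K)$ & $\order(N^2)$ & full-info & $Z=1$\\
\hline
\textsc{HOPP} & $\order(K^2)$ & $\order(N^4)$ & full-info & $Z=2$\\
\hline
\Level & $N$ & $\order(N^2)$ & bandit & none\\
\hline
Each set separately (Section~\ref{sec:setting}) & $K$ & $KN^K$ & bandit & none\\
\hline\hline
This paper (Corollary~\ref{cor:poly}) & $\poly(K)$ & $N^{\order(K^\eps\log N)}$ & bandit & none\\
\hline
This paper (Corollary~\ref{cor:eps}) & $\poly(K)\cdot N^{\eps}$ & $N^{\order(K^\eps)}$ & bandit & none\\
\hline
\end{tabular}}
\end{table}

We show that the $K$ in the exponent can be replaced by an arbitrarily small power of $K$, times $\log N$, while the ratio stays polynomial in $K$ (Corollary~\ref{cor:poly}). If a factor $N^{\eps}$ is allowed in the ratio, the $\log N$ disappears as well (Corollary~\ref{cor:eps}). The first bound is most useful when $K$ is at least polylogarithmic in $N$, while the second is already meaningful for large constant $K$. Table~\ref{tab:results} compares them with earlier guarantees. The same method gives a $\poly(K)$ approximation for agnostic online learning of decision lists when every example has at most $K$ active attributes (Corollary~\ref{cor:lists}). Our additive terms are not polynomial in $N$ and $K$, so we do not settle the question of \citet{EWLK21} in its strongest form.

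Both bounds come from one algorithm. Its main component, \Shrink{} (Section~\ref{sec:shrink}), cuts an available set down to a $K^{-\eps}$ fraction of its size. It selects a pivot and keeps only those actions that have appeared together with this pivot unusually often. If the pivot is ranked very high, then a discarded action rarely beats it. When too many actions would be kept, \Shrink{} has found a small part of the action space that contains a noticeable part of the available set; it increases the weight of that part and tries again. A potential argument limits the number of attempts. The final algorithm, \Cascade{} (Section~\ref{sec:bandit}), applies \Shrink{} about $1/\eps$ times, until a single action is left.

\paragraph{Related work}
Ratio $1$ is achievable efficiently for $K=2$ \citep{HKS12}, for stochastic losses \citep{KNS10}, for stochastic availability \citep{KMB09,NV14,SGV20}, and for actions that never return once they disappear \citep{SAM19}. \citet{NM24} treat fully adversarial sleeping bandits under per-action regret, which is a different benchmark.

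The standard tool for improving on exhaustive enumeration in agnostic learning is polynomial approximation \citep{KKMS08}. Whether a given action is ranked first is a conjunction, and on inputs with $K$ ones a conjunction has approximate degree $\Theta(\sqrt K)$ \citep{NS94,DKR25}. This route leads to $N^{\tilde{\order}(\sqrt K)}$ features. For rankings, allowing a polynomial ratio does not lower the degree much further. By the argument of \citet{Beigel94}, if the sign of a degree-$r$ polynomial computes the alternating decision list on $K$ variables, and its absolute value lies in $[1,\alpha]$, then $r=\Omega(\sqrt{K/\log(2\alpha)})$. Our algorithm uses no such fixed representation. For the special case of disjunctions on $n$ variables, \citet{ABS10} obtain ratio about $n^{1/3}$ in polynomial time, and \citet{DKR25} obtain trade-offs between ratio and time. These results do not cover rankings.

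Our starting point is the \Level{} algorithm of \citet{EWLK21}, which builds on \citet{BMM18}; the idea of demoting a rule after a mistake goes back to online learning of decision lists and nested differences \citep{HSW90}. Multiplying the weight of a light set, and comparing individual weights with the total, is familiar from \citet{Littlestone88} and \citet{Clarkson95}. Conditioning until most pairs are weakly correlated is in the spirit of correlation rounding \citep{BRS11} and hypergraph containers \citep{BMS15,ST15}. None of these results is needed in our proofs.

\section{Problem Setting and Preliminaries}
\label{sec:setting}

The actions are $[N]=\{1,\dots,N\}$, and the learner knows an integer $K$ with $2\le K\le N$. In round $t$, the adversary picks a nonempty set $\calA_t\subseteq[N]$ with $|\calA_t|\le K$ and losses $\ell_t(a)\in\{0,1\}$ for $a\in\calA_t$. The learner sees $\calA_t$, plays some $a_t\in\calA_t$, and observes only $\ell_t(a_t)$. A round with $\ell_t(a_t)=1$ is a \emph{mistake}. Our guarantees hold for every sequence of sets and losses, so the adversary may be adaptive. They also apply under full information, since the extra feedback can be ignored.

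A ranking $\sigma$ is a total order on $[N]$, and $\sigma(E)$ denotes the highest-ranked member of a nonempty set $E$. The benchmark is
\[
 L^*=\min_\sigma\sum_{t=1}^T\ell_t(\sigma(\calA_t)).
\]
An algorithm has approximation ratio $\alpha$ and additive regret $\beta$ if it always ensures $\sum_t\ell_t(a_t)\le\alpha L^*+\beta$.

The following baseline achieves $\alpha=K$ and $\beta=KN^K$. For each set $A$ seen so far, keep a pointer to one of its members. Play that member when $\calA_t=A$, and advance the pointer cyclically after a mistake. Among any $|A|$ consecutive mistakes on $A$, one is made by playing $\sigma(A)$. Hence the number of mistakes on $A$ is at most $K$ times the loss of $\sigma$ on $A$, plus $K$. There are at most $N^K$ possible sets.

\paragraph{Notation.}
For a function $w$ on $[N]$ and $S\subseteq[N]$, we write $w(S)=\sum_{a\in S}w(a)$. Logarithms are to base $2$ unless another base is shown.

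\subsection{Preliminaries: A Weighted Level Algorithm}

The \Level{} algorithm plays an available action of smallest level, and raises the level of that action after a mistake. We use a variant (Algorithm~\ref{alg:level}) to select pivots. A pair $x=(i,c)$ consisting of a level $i\ge0$ and an action $c$ is called a \emph{cell}, and $c$ is its \emph{pivot}. Given positive integer weights $w$, the \emph{capacity} of this cell is
\[
 \capa(x)=N\,s_i\,w(c),\qquad\text{where } s_i=2^{\lfloor i/(2N)\rfloor}.
\]
An action moves to the next level when its current cell is \emph{full}, that is, when the number of updates $n(x)$ reaches $\capa(x)$. The growth of $s_i$ keeps the number of levels logarithmic in the number of updates.

\begin{algorithm}[t]
\caption{\WLevel{} (parameter: weights $w$)}
\label{alg:level}
\begin{algorithmic}
\State \textbf{Initialization:} $\lev(a)=0$ for every action $a$, and $n(x)=0$ for every cell $x$.
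\State \textbf{Query on a nonempty set $E$:} let $c\in E$ have the smallest level, breaking ties by index, and return the cell $x=(\lev(c),c)$.
\State \textbf{Update (optional, directly after a query):} increase $n(x)$ by $1$. If now $n(x)=\capa(x)$, increase $\lev(c)$ by $1$.
\end{algorithmic}
\end{algorithm}

A query that is not followed by an update leaves the state unchanged. For a ranking $\sigma$ and a cell $x$, let $U_\sigma(x)$ be the set of actions that are ranked above the pivot of $x$ and belong to the queried set in at least one update of $x$. The next lemma shows that, whichever queries are followed by updates, many updates go to cells for which this set is light.

\begin{lemma}\label{lem:level}
Fix a ranking $\sigma$ and $\delta\in(0,1]$. After any sequence of $u$ updates of Algorithm~\ref{alg:level}, there is a collection $\calG$ of full cells such that $w(U_\sigma(x))\le\delta\,w([N])$ for all $x\in\calG$, and
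\[
 \sum_{x\in\calG}n(x)\;\ge\;\frac{\delta}{4}\Bigl(u-2N^2\,w([N])\Bigr).
\]
\end{lemma}

\begin{proof}
Let $S_i$ be the set of actions whose final level is at least $i$, so that $[N]=S_0\supseteq S_1\supseteq\cdots$. Let $u_i$ be the number of updates to cells of level $i$. In such an update, every member of the queried set has level at least $i$, so the queried set lies in $S_i$. Moreover, the cell $(i,c)$ is full for every $c\in S_{i+1}$. Therefore,
\begin{equation}\label{eq:mass}
 N s_i\,w(S_{i+1})\;\le\; u_i\;\le\; N s_i\,w(S_i).
\end{equation}
Call level $i$ \emph{clean} if $S_i=S_{i+1}$. A level that is not clean is the final level of some action, so there are at most $N$ such levels.

We first show that the clean levels receive many updates. For $e\ge0$, let epoch $e$ consist of the $2N$ levels $i$ with $\lfloor i/(2N)\rfloor=e$. By \eqref{eq:mass}, epoch $e$ receives at most $2N^2\,2^e\,w(S_{2Ne})$ updates. If $e\ge1$, then epoch $e-1$ has at least $N$ clean levels, and by \eqref{eq:mass} each of them receives at least $N\,2^{e-1}w(S_{2Ne})$ updates. Thus epoch $e$ receives at most four times as many updates as the clean levels of epoch $e-1$. Summing over epochs gives
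\begin{equation}\label{eq:clean}
 u\;\le\;2N^2w([N])+4\sum_{i\text{ clean}}u_i .
\end{equation}

Let $\calG$ consist of the cells $(i,c)$ such that $i$ is clean, $c\in S_i$, and the members of $S_i$ ranked above $c$ have total weight at most $\delta\,w(S_i)$. Each such cell $x$ is full because $S_i=S_{i+1}$. Also $U_\sigma(x)\subseteq S_i$, so $w(U_\sigma(x))\le\delta\,w(S_i)\le\delta\,w([N])$.

For a clean level $i$, the pivots of these cells form an initial segment of $S_i$ in the order $\sigma$. This segment has weight at least $\delta\,w(S_i)$: either it is all of $S_i$, or it is exactly the part of $S_i$ above the first excluded action. So the cells of $\calG$ at level $i$ receive at least $Ns_i\,\delta\,w(S_i)=\delta u_i$ updates. Together with \eqref{eq:clean}, this proves the lemma.
\end{proof}

\section{Shrinking the Available Set}
\label{sec:shrink}

In this section, we design a procedure that receives a set $E$ and returns a cell $x$ together with a subset $E'\subseteq E$. It has two properties.

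\begin{property}\label{prop:small}
The set $E'$ is smaller than $E$ by a prescribed factor $p$, up to rounding.
\end{property}

\begin{property}\label{prop:keep}
For every ranking $\sigma$, a noticeable fraction of the updates go to cells in which $E'$ almost always contains $\sigma(E)$.
\end{property}

It is important that Property~\ref{prop:keep} concerns entire cells. The learner does not know which cells are the good ones, but it can run a separate recursive learner in each cell. The learners in the good cells then face almost the original problem, on smaller sets.

\subsection{The Shrink Algorithm}

\Shrink{} (Algorithm~\ref{alg:shrink}) has three integer parameters: a bound $k$ on $|E|$, the shrinking factor $p\ge2$, and a boosting factor $R$ with $2\le R\le N$. Throughout, we let
\[
 m=\lfloor p\log_R N\rfloor,\qquad B=2(m+1)N^3 .
\]

The algorithm maintains a tree. Each node $v$ has a fixed weight function $w_v$ and its own copy of \WLevel{} with these weights; cells of different nodes are regarded as different. At the root, all weights are $1$. For a cell $x$ of $v$ and an action $a$, the counter $n(x,a)$ records the number of updates of $x$ in which $a$ was discarded. This counter has the \emph{quota}
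\[
 q(x,a)=\frac{kR\,w_v(a)}{N}\cdot\capa(x),
\]
which is a positive integer. The actions that have used up their quota form the \emph{frequent set}
\[
 F(x)=\{a\in[N]: n(x,a)=q(x,a)\}.
\]
Frequent actions are never discarded in $x$ again. Consequently, $n(x,a)\le q(x,a)$ at all times, and $F(x)$ can only grow.

For each cell $x$ of $v$, and each nonempty value $F$ that $F(x)$ takes, the node $v$ has a child labeled $(x,F)$. The weight of an action $a$ at this child is $R\,w_v(a)$ if $a\in F$, and $w_v(a)$ otherwise. All counters and levels start at zero.

\begin{algorithm}[t]
\caption{\Shrink{} (parameters: $k,p,R$)}
\label{alg:shrink}
\begin{algorithmic}
\State \textbf{Query on a set $E$ with $1\le|E|\le k$:}
\State Let $v$ be the root.
\Loop
  \State Query the \WLevel{} copy of $v$ on $E$, obtaining a cell $x$ with pivot $c$.
  \If{$|E\cap F(x)|<|E|/p$}
     \State \Return $x$ and $E'=\{c\}\cup(E\cap F(x))$.
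  \Else
     \State Replace $v$ by its child labeled $(x,F(x))$.
  \EndIf
\EndLoop
\Statex
\State \textbf{Update (optional, directly after a query that returned $x$ and $E'$):}
\State Update the \WLevel{} copy to which $x$ belongs.
\State Increase $n(x,a)$ by $1$ for every $a\in E\setminus E'$.
\end{algorithmic}
\end{algorithm}

Only the last node on the path is updated. This is essential: the queries on which shrinking fails at a node could be exactly those with highly ranked pivots. Since these queries leave no trace at that node, Lemma~\ref{lem:level} applies to the successful queries alone.

We call a node \emph{active} if one of its cells has been updated. An update \emph{loses} $\sigma$ if $\sigma(E)\notin E'$. The following theorem makes Properties~\ref{prop:small} and~\ref{prop:keep} precise.

\begin{theorem}\label{thm:shrink}
Every query to \Shrink{} visits at most $m+1$ nodes and returns a nonempty $E'\subseteq E$ with $|E'|\le\lceil|E|/p\rceil$. Furthermore, fix a ranking $\sigma$ and $\xi\in(0,1]$, and consider any sequence of $u$ updates, after which $\nu$ nodes are active. Then there is a collection $\calG$ of cells such that at most $\xi\,n(x)$ updates of each $x\in\calG$ lose $\sigma$, and
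\[
 \sum_{x\in\calG}n(x)\;\ge\;\frac{\xi}{4kR(m+1)}\,(u-B\nu).
\]
\end{theorem}

Note that $\sigma$ and $\xi$ occur only in the analysis. The proof uses three lemmas, which bound the weight of a frequent set, the depth of the tree, and the number of updates that lose $\sigma$.

\begin{lemma}\label{lem:frequent}
For every cell $x$ of a node $v$, we have $w_v(F(x))\le N/R$ at all times.
\end{lemma}

\begin{proof}
The cell is updated at most $\capa(x)$ times, and each update discards at most $k$ actions. Hence
\[
 \frac{kR\,w_v(F(x))}{N}\cdot\capa(x)=\sum_{a\in F(x)}n(x,a)\le k\cdot\capa(x).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:depth}
A query moves from a node to a child at most $m$ times. Every node $v$ that it visits satisfies $w_v([N])\le(m+1)N$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:frequent}, the actions whose weights are multiplied by $R$ in a move have total weight at most $N$ afterwards. So no single weight ever exceeds $N$, and each move adds at most $N$ to the total weight.

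Now consider the product $\prod_{a\in E}w_v(a)$ during a query on $E$. It equals $1$ at the root and never exceeds $N^{|E|}$. Each move multiplies it by $R^{|E\cap F(x)|}\ge R^{|E|/p}$. The number of moves is therefore at most $p\log_RN$, and hence at most $m$. Since the root has total weight $N$, the second claim follows.
\end{proof}

\begin{lemma}\label{lem:lose}
Let $x$ be a full cell of a node $v$. The number of updates of $x$ that lose $\sigma$ is at most
$\frac{kR}{N}\,w_v(U_\sigma(x))\cdot n(x)$.
\end{lemma}

\begin{proof}
Suppose that an update of $x$ loses $\sigma$, and let $a=\sigma(E)$. The pivot belongs to $E'$ and $a$ does not, so $a$ is ranked strictly above the pivot. Thus $a\in U_\sigma(x)$, and the update increases $n(x,a)$. The number of such updates is therefore at most $\sum_{a\in U_\sigma(x)}q(x,a)$. This equals the stated bound because $\capa(x)=n(x)$.
\end{proof}

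The theorem follows by applying Lemma~\ref{lem:level} at each node.

\begin{proof}[Proof of Theorem~\ref{thm:shrink}]
The bound on the number of visited nodes is Lemma~\ref{lem:depth}. When a query returns, $|E\cap F(x)|$ is an integer smaller than $|E|/p$, so it is at most $\lceil|E|/p\rceil-1$. Adding the pivot gives $1\le|E'|\le\lceil|E|/p\rceil$.

Let $\delta=\xi/(kR(m+1))$. For each active node $v$, let $u_v$ be its number of updates, and let $\calG_v$ be the collection that Lemma~\ref{lem:level} provides for its copy of \WLevel. Let $\calG$ be the union of these collections. By Lemma~\ref{lem:depth}, every $x\in\calG_v$ satisfies $w_v(U_\sigma(x))\le\delta(m+1)N$. By Lemma~\ref{lem:lose}, at most $kR\delta(m+1)\,n(x)=\xi\,n(x)$ of its updates lose $\sigma$. Finally, $2N^2w_v([N])\le B$ and $\sum_vu_v=u$, so
\[
 \sum_{x\in\calG}n(x)\;\ge\;\sum_{v\text{ active}}\frac{\delta}{4}(u_v-B)\;=\;\frac{\delta}{4}(u-B\nu).\qedhere
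\]
\end{proof}

\section{The Bandit Setting}
\label{sec:bandit}

We now turn \Shrink{} into a learning algorithm. Section~\ref{sec:cascade} proves a guarantee for general parameters, and Section~\ref{sec:params} derives the bounds stated in the introduction.

\subsection{The Cascade Algorithm}
\label{sec:cascade}

Let $d\ge1$ be an integer with $p^d\ge K$. For $0\le j\le d$, a \emph{selector of height $j$} picks one action from a nonempty set of size at most $p^j$. A selector of height $0$ returns the only member of its input. A selector of height $j\ge1$ consists of a copy of \Shrink{} with $k=p^j$, together with a separate selector of height $j-1$ for each cell of that copy. On input $E$, it obtains $(x,E')$ from \Shrink{} and passes $E'$ to the selector of $x$. This is a valid input, since $|E'|\le p^{j-1}$ by Theorem~\ref{thm:shrink}.

\Cascade{} (Algorithm~\ref{alg:cascade}) plays the action picked by a selector of height $d$. It changes its state only after a mistake.

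\begin{algorithm}[t]
\caption{\Cascade{} (parameters: $d,p,R$)}
\label{alg:cascade}
\begin{algorithmic}
\State Let $\mathcal{S}_d$ be a selector of height $d$ with all counters and levels equal to zero.
\For{$t=1,\dots,T$}
  \State Receive $\calA_t$ and set $E_d=\calA_t$.
  \For{$j=d,d-1,\dots,1$}
     \State Query the \Shrink{} copy of $\mathcal{S}_j$ on $E_j$, obtaining a cell $x_j$ and a set $E_{j-1}$.
     \State Let $\mathcal{S}_{j-1}$ be the selector of $x_j$.
  \EndFor
  \State Play the only member $a_t$ of $E_0$ and observe $\ell_t(a_t)$.
  \State If $\ell_t(a_t)=1$, update each of the $d$ copies of \Shrink{} queried in this round.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $d\ge1$, $p\ge2$ and $2\le R\le N$ be integers with $p^d\ge K$. Define
\[
 m=\lfloor p\log_RN\rfloor,\qquad h=d(m+1),\qquad
 \alpha=2\bigl(16p^2R(m+1)\bigr)^{2^d-1}.
\]
For every sequence of available sets and losses, \Cascade{} ensures
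\[
 \sum_{t=1}^T\ell_t(a_t)\;\le\;\alpha L^*+\alpha^2\bigl(16hN^3\bigr)^{2h}.
\]
It can be implemented with $\order(hK)$ arithmetic and dictionary operations per round.
\end{theorem}

For the analysis, fix a ranking $\sigma$ with loss $L^*$, and let $M$ be the number of mistakes. An \emph{update} of a selector is a mistake round in which that selector is used. The update is a \emph{hit} for the selector if $a_t=\sigma(E)$, where $E$ is the selector's input. A hit for $\mathcal{S}_d$ is a round in which $\sigma$ also has loss $1$. The first lemma shows that hits make up a fixed fraction of the updates, apart from a start-up cost for each active node. The second lemma bounds the number of active nodes.

\begin{lemma}\label{lem:hits}
Let $\gamma_0=1$ and $\gamma_j=\gamma_{j-1}^2/(16p^jR(m+1))$. Suppose that a selector of height $j$ has $u$ updates and contains $\nu$ active nodes, counting those of all selectors nested in it. Then it has at least $\gamma_ju-B\nu$ hits.
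\end{lemma}

\begin{proof}
We use induction on $j$. For $j=0$, the input is a singleton, so every update is a hit.

Let $j\ge1$. Write $\nu_0$ for the number of active nodes in the selector's own copy of \Shrink, and $\nu_x$ for the number of active nodes contained in the selector of the cell $x$. Then $\nu=\nu_0+\sum_x\nu_x$. Let $\calG$ be given by Theorem~\ref{thm:shrink} with $k=p^j$ and $\xi=\gamma_{j-1}/2$.

Fix $x\in\calG$. The selector of $x$ has exactly $n(x)$ updates, so by induction it has at least $\gamma_{j-1}n(x)-B\nu_x$ hits. In each of them, $a_t=\sigma(E')$. Unless the update loses $\sigma$, we also have $\sigma(E')=\sigma(E)$, and the round is a hit for the selector of height $j$. At most $\gamma_{j-1}n(x)/2$ updates of $x$ lose $\sigma$. Different cells account for different rounds, so the number of hits is at least
\begin{align*}
 \sum_{x\in\calG}\Bigl(\frac{\gamma_{j-1}}{2}\,n(x)-B\nu_x\Bigr)
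 &\ge\frac{\gamma_{j-1}}{2}\cdot\frac{\gamma_{j-1}/2}{4p^jR(m+1)}\,(u-B\nu_0)-B\sum_x\nu_x\\
 &=\gamma_j(u-B\nu_0)-B\sum_x\nu_x\;\ge\;\gamma_ju-B\nu ,
\end{align*}
where the last step uses $\gamma_j\le1$.
\end{proof}

\begin{lemma}\label{lem:nodes}
If $M\ge1$, then the total number $\nu$ of active nodes satisfies
\[
 B\nu\le h\bigl(4N^3\log(2M)\bigr)^h .
\]
\end{lemma}

\begin{proof}
Join the trees of all copies of \Shrink{} into one tree: for each cell $x$ of a node $v$, make the root of the \Shrink{} copy in the selector of $x$, if there is one, a child of $v$. Every child of $v$ is now associated with a cell of $v$.

If a child associated with $x$ is active, then $n(x)\ge1$. Indeed, a child labeled $(x,F)$ is entered only when $F(x)$ is nonempty, and the selector of $x$ is updated only together with $x$. In particular, the parent of an active node is active. By Lemma~\ref{lem:depth}, the path from the root to an active node has at most $d(m+1)=h$ nodes.

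Next, we bound the number of active children of a node. Suppose that its cell $(i,c)$ has been updated. If $i\ge1$, then the cell $(i-1,c)$ is full, and so $s_i\le2s_{i-1}\le Ns_{i-1}\le M$. The bound $s_i\le M$ also holds for $i=0$. It implies $i<2N\log(2M)$; more precisely, $i$ takes one of at most $2N(\lfloor\log M\rfloor+1)$ values. So the node has at most $2N^2\log(2M)$ updated cells. Since $F(x)$ only grows, it takes at most $N$ nonempty values, and each cell is associated with at most $N+1\le2N$ children. The number of active children is thus at most $b=4N^3\log(2M)$.

It follows that $\nu\le1+b+\dots+b^{h-1}\le2b^{h-1}$, and hence $B\nu\le4(m+1)N^3b^{h-1}\le hb^h$.
\end{proof}

We can now combine the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Solving the recurrence in Lemma~\ref{lem:hits} gives
\[
 \frac1{\gamma_d}=\bigl(16R(m+1)\bigr)^{2^d-1}\,p^{\,2^{d+1}-d-2}\le\frac\alpha2 .
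\]
Assume $M\ge1$. The selector $\mathcal{S}_d$ has $M$ updates and at most $L^*$ hits. By Lemmas~\ref{lem:hits} and~\ref{lem:nodes},
\[
 M\;\le\;\frac\alpha2\,(L^*+B\nu)\;\le\;\frac\alpha2\,L^*+\frac\alpha2\,h\bigl(4N^3\log(2M)\bigr)^h .
\]
If $M\le\alpha L^*$, we are done. Otherwise, $M\le\alpha h(4N^3\log(2M))^h$. Applying $\log y\le y$ to $y=(2M)^{1/(2h)}$ shows that $\log(2M)\le2h(2M)^{1/(2h)}$. Therefore $M\le\alpha h(8hN^3)^h\sqrt{2M}$, that is,
\[
 M\;\le\;2\alpha^2h^2(8hN^3)^{2h}\;\le\;\alpha^2(16hN^3)^{2h},
\]
where we used $2h^2\le4^h$.

For the implementation, store only the active nodes and their nonzero counters and levels, in dictionaries, along with $|F(x)|$ for every updated cell. Because $F(x)$ only grows, the child $(x,F(x))$ is identified by the key $(x,|F(x)|)$. Weight functions need not be stored. A query needs them only on $E$, and can compute these values on its way down, since it enters the child $(x,F)$ only when $F$ is the current value of $F(x)$. A round thus takes $\order(K)$ operations at each of at most $h$ nodes. All counters, weights and quotas have $\order(\log(NTp^d))$ bits.
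\end{proof}

\subsection{Choosing the Parameters}
\label{sec:params}

In this subsection, $\eps\in(0,1]$ is a constant, and the $\order(\cdot)$ notation hides factors that depend only on $\eps$. We always take $d=\lceil1/\eps\rceil$ and $p=\lceil K^{1/d}\rceil$. Then $p^d\ge K$ and $2\le p\le\min\{K,2K^\eps\}$. A small boosting factor makes the ratio independent of $N$.

\begin{corollary}\label{cor:poly}
There is a deterministic bandit algorithm that uses $\order(K^{1+\eps}\log N)$ operations per round and ensures
\[
 \sum_{t=1}^T\ell_t(a_t)\;\le\;K^{11\cdot2^{\lceil1/\eps\rceil}}\,L^*+N^{\order(K^\eps\log N)} .
\]
\end{corollary}

\begin{proof}
If $K<\log N$, use the baseline of Section~\ref{sec:setting}, which has ratio $K$ and additive regret $KN^K=N^{\order(\log N)}$. Otherwise, run \Cascade{} with $R=2$. Then $m+1\le p\log N+1\le2K^2$, so
\[
 \alpha\le2(64K^4)^{2^d}\le K^{11\cdot2^d}.
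\]
Moreover, $h=\order(K^\eps\log N)$, and both $\alpha$ and $h$ are $N^{\order(1)}$. The additive term of Theorem~\ref{thm:main} is therefore $N^{\order(h)}$.
\end{proof}

A large boosting factor makes the exponent of the additive term independent of $N$ instead.

\begin{corollary}\label{cor:eps}
There is a deterministic bandit algorithm that uses $\order(K^{1+\eps})$ operations per round and ensures
\[
 \sum_{t=1}^T\ell_t(a_t)\;\le\;K^{\order(1)}N^{\eps}\,L^*+N^{\order(K^\eps)} .
\]
\end{corollary}

\begin{proof}
Run \Cascade{} with $R=\lceil N^{\eps/2^d}\rceil$. Then $m\le2^dp/\eps$, so $h=\order(K^\eps)$. Since $R\le2N^{\eps/2^d}$, we get $\alpha\le2(32p^2(m+1))^{2^d}N^\eps=K^{\order(1)}N^\eps$. As before, the additive term is $N^{\order(h)}$.
\end{proof}

Both corollaries extend to losses in $[0,1]$ by the randomized rounding that \citet{EWLK21} use for \Level. Replace each loss by an independent Bernoulli variable with the same mean, apply the guarantee to the rounded losses, and take expectations. The learner needs to draw only the variable of the action it plays. The resulting bounds hold in expectation against every fixed ranking.

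Finally, we state a consequence for classification. An example is a set $X_t\subseteq[n]$ of active attributes with a label $y_t\in\{0,1\}$. A decision list is a sequence of rules of the form ``if attribute $i$ is active, predict $y$'', followed by a default label. The first applicable rule determines the prediction.

\begin{corollary}\label{cor:lists}
Suppose that $|X_t|\le K$ for all $t$, where $2\le K\le n$, and that the best decision list makes $\mathrm{OPT}$ mistakes. There is a deterministic online algorithm, running in polynomial time per round, that makes at most $K^{\order(1)}\,\mathrm{OPT}+n^{\order(K^\eps\log n)}$ mistakes.
\end{corollary}

\begin{proof}
Create an action $(i,y)$ for every $i\in\{0,1,\dots,n\}$ and $y\in\{0,1\}$. This action predicts $y$, and it is available when $i\in X_t\cup\{0\}$. There are $2n+2$ actions, of which at most $2K+2$ are available at a time. A decision list makes the same predictions as any ranking that begins with its rules, in order and without repetitions, followed by $(0,y)$ for its default label $y$. Now apply Corollary~\ref{cor:poly}.
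\end{proof}

\section{Conclusions}

We showed that adversarial sleeping bandits admit approximation ratio $\poly(K)$ against the best ranking, for arbitrary losses, with polynomial time per round and additive regret subexponential in $K$. The main remaining question is whether the additive regret can be made polynomial, or even quasi-polynomial, in $N$ for all $K$.

Our analysis identifies one obstacle. Each application of \Shrink{} must lose the best action less often than the later applications find it, and this squares the ratio at every height. A way of composing the stages in which their costs merely multiply would allow $p=2$ and $d=\lceil\log K\rceil$, and would give a quasi-polynomial additive term with a ratio quasi-polynomial in $K$. In the other direction, we know of no hardness result that excludes ratio $\poly(K)$ with polynomial additive regret.

\end{document}
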